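\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Dt}{{\Delta t}}
\newcommand{\df}{\partial^\alpha_{(0,t]}}
\newcommand{\db}{\partial^\alpha_{[t,T)}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp limits to the time regularity of solutions of a time-fractional Mean Field Games system}
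\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how regular in time a nonstationary solution of the viscous Mean Field Games system with Caputo derivatives of order $\alpha\in(0,1)$ can be, among solutions on the torus with bounded density and bounded gradient of the value function. For a convex Hamiltonian and a monotone Lipschitz coupling, we bound the singularities at the two ends of the time interval from below by the total variation of the solution. No H\"older exponent above $\alpha$ is then possible. For any monotone coupling, the $C^2$ regularity assumed in the convergence theorem of Camilli, Duisembay and Tang holds only for solutions which do not depend on time. For a Hamiltonian with positive definite Hessian and any $L$-Lipschitz coupling, the density of a nonstationary solution has at most $C(1+T(1+L)^{1/\alpha})$ continuous time derivatives in $H^1$ up to $t=0$, where $C$ depends on $\alpha$, the Hamiltonian and the two bounds on the solution. For the quadratic Hamiltonian, with $L$ and $TL^{1/\alpha}$ large, we construct examples which attain the order $TL^{1/\alpha}$.
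\end{abstract}
\begin{description}
\item[{\bf AMS subject classification}:] 35R11, 35Q89, 35B65, 35B60, 65M15.
\item[{\bf Keywords}:] Mean Field Games, Caputo derivative, time regularity, Carleman estimate, order of vanishing.
\end{description}

\section{Introduction}
This paper concerns the regularity in time of the solutions of
\begin{equation}\label{mfg}
\begin{cases}
\db u-\Delta u+H(x,Du)=f[m](x), &(x,t)\in\T^d\times(0,T),\\[3pt]
\df m-\Delta m-\diver(mH_p(x,Du))=0, &(x,t)\in\T^d\times(0,T),\\[3pt]
u(T)=u_T,\quad m(0)=m_0.
\end{cases}
\end{equation}
Here $\T^d$ is the unit torus, $m_0$ is a probability density and $0<\alpha<1$. In terms of the fractional integrals
\[
I^\gamma_{(0,t]}y=\frac1{\Gamma(\gamma)}\int_0^t(t-s)^{\gamma-1}y(s)\,ds,\qquad
I^\gamma_{[t,T)}y=\frac1{\Gamma(\gamma)}\int_t^T(s-t)^{\gamma-1}y(s)\,ds,
\]
the Caputo derivatives are $\df y=I^{1-\alpha}_{(0,t]}y'$ and $\db y=-I^{1-\alpha}_{[t,T)}y'$. We call a solution \emph{stationary} if $m$ and $Du$ do not depend on $t$.

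System \eqref{mfg} is a version with memory of the system of Lasry and Lions \cite{ll}; a related model is studied in \cite{cdm,tc}. Camilli, Duisembay and Tang \cite{cdt} discretized \eqref{mfg} by an L1 scheme which preserves the duality between the two equations. For monotone couplings, they proved convergence under the assumption that $u,m\in C^2(\T^2\times[0,T])$. We ask which solutions have this regularity, and how much regularity any analysis of this kind can assume.

For a single equation, smoothness up to $t=0$ is known to be restrictive. The closest earlier result is due to Stynes \cite{st}; see also \cite{di} for ordinary equations. He observed that the Caputo derivative of a $C^1$ function vanishes at $t=0$, so that the initial datum of a linear subdiffusion problem must solve an elliptic equation. If the problem is autonomous, uniqueness makes the solution constant in time. For \eqref{mfg} this observation only says that
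\begin{equation}\label{ab}
a=\Delta m_0+\diver\big(m_0H_p(x,Du(0))\big),\qquad b=\Delta u_T-H(x,Du_T)+f[m(T)]
\end{equation}
vanish. These conditions hold at different times and involve the unknowns $u(0)$ and $m(T)$, so they do not provide a stationary solution to compare with. Our examples show that they do not imply stationarity in general.

We obtain three results, all for solutions with $m$ and $Du$ bounded. The first is a lower bound. Up to a constant factor, $a$ and $b$ are the coefficients of $t^\alpha$ in $m$ and of $(T-t)^\alpha$ in $u$. If $H$ is convex and $f$ is monotone and Lipschitz in $L^2$, then (Theorem \ref{thm:var})
\[
\|a\|_{H^{-1}}+\Big\|b-\int_{\T^d}b\,\Big\|_{L^2}\ \ge\ c\,\Var_{[0,T]}(m,Du).
\]
Hence every nonstationary solution is singular at one end at least, and cannot be approximated uniformly to order $o(\Dt^\alpha)$ by piecewise linear functions on uniform grids. Even for monotone couplings which are not Lipschitz, the $C^2$ solutions are independent of time (Theorem \ref{thm:c2}). The convergence theorem of \cite{cdt} therefore applies to no other solution.

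The second result drops monotonicity and uses only one end of the interval. If $H_{pp}>0$, $f$ is $L$-Lipschitz, and the density of a nonstationary solution belongs to $C^k([0,\tau];H^1)$ for some $\tau>0$, then (Theorem \ref{thm:upper})
\[
k\le C\big(1+T(1+L)^{1/\alpha}\big),
\]
where $C$ depends on $\alpha$, $H$ and the bounds on $m$ and $Du$. Thus a density which is $C^\infty$ up to $t=0$ never moves. The third result shows that this bound is sharp. For $H=|p|^2/2$ and for $L$ and $TL^{1/\alpha}$ large, we construct an $L$-Lipschitz coupling with a nonstationary solution in $C^k(\T^d\times[0,T])$, where $k\ge cTL^{1/\alpha}$ (Theorem \ref{thm:ex}). So the best possible smoothness is $\alpha$ for monotone Lipschitz couplings, and it grows linearly with the horizon without monotonicity. Neither restriction is present for $\alpha=1$.

The first result combines the monotonicity argument of \cite{ll} with translations in time, which were used in \cite{ps} to prove regularity for $\alpha=1$. The second rests on a Carleman estimate for the Caputo operator at the end of the interval opposite to its datum. Carleman estimates are known for the classical system \cite{ily,ka} and for continuation in space in subdiffusion \cite{lhy,ln}, and backward problems for subdiffusion are treated in \cite{fly,zz}. We know of no earlier bound for the order of vanishing in time at that end. Power weights which avoid a discrete set of exponents, and bounds on the order of vanishing in terms of the coefficients, come from elliptic theory \cite{jk,dfe}. In the examples we prescribe Taylor coefficients by means of distant data, an idea from \cite{dsv,bu}, of which we need a quantitative form.

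Section \ref{sec:pre} contains the assumptions and some preliminary results. Section \ref{sec:mon} deals with monotone couplings and Section \ref{sec:gen} with general ones. The examples are built in Section \ref{sec:ex}. We close with a discussion, and one technical lemma is proved in the Appendix.

\section{Assumptions and preliminary results}\label{sec:pre}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2=L^2(\T^d)$, and $y^\circ=y-\int_{\T^d}y$. Let $\cP$ be the set of bounded probability densities and let $f:\cP\to L^2$. We always assume
\begin{itemize}
\item[(H1)] $H$, $H_p$, $H_{pp}$ are continuous on $\T^d\times\R^d$, and $H_{pp}\ge0$.
\end{itemize}
The following conditions are assumed only where stated.
\begin{itemize}
\item[(H2)] $H_{pp}(x,p)$ is positive definite for all $(x,p)$.
\item[(L)] $\|f[m]-f[\bar m]\|\le L\|m-\bar m\|$ for all $m,\bar m\in\cP$.
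\item[(M)] $(f[m]-f[\bar m],m-\bar m)\ge0$ for all $m,\bar m\in\cP$.
\end{itemize}
Both local and nonlocal couplings are allowed. Let $u_T\in H^2$ and $m_0\in H^1\cap\cP$. A \emph{solution} of \eqref{mfg} is a pair $u\in C([0,T];H^1)$, $m\in C([0,T];L^2)$ such that $m(t)\in\cP$, $m$ and $|Du|$ are bounded by some $R$, the functions
\[
W=mH_p(x,Du),\qquad F=f[m]-H(x,Du)
\]
belong to $C([0,T];L^2)$, which is automatic under (L), and
\begin{equation}\label{int}
m=m_0+I^\alpha_{(0,t]}(\Delta m+\diver W),\qquad u=u_T+I^\alpha_{[t,T)}(\Delta u+F)\qquad\text{in }H^{-2}.
\end{equation}
This class contains the $C^2$ solutions. By \eqref{int}, every solution is $\alpha$-H\"older continuous in time with values in $H^{-2}$. We set
\[
B=\max\{|H_p(x,p)|+R|H_{pp}(x,p)|:\ x\in\T^d,\ |p|\le R\}.
\]
Given $s,t\in[0,T]$, let $\mu=m(t)-m(s)$ and $\xi=Du(t)-Du(s)$. Let $V$ and $A$ be the averages of $H_p$ and $mH_{pp}$ along the segment from $(m(s),Du(s))$ to $(m(t),Du(t))$. Then $|V|\le B$, $0\le A\le B\,\mathrm{Id}$ and
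\begin{equation}\label{lin}
W(t)-W(s)=\mu V+A\xi,\qquad F(t)-F(s)=f[m(t)]-f[m(s)]-V\cdot\xi .
\end{equation}

We recall some standard facts on the Mittag-Leffler function \cite{gkmr}. For $\lambda\ge0$, the kernel $e_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$ has Laplace transform $(z^\alpha+\lambda)^{-1}$, and the unique solution of $\df y+\lambda y=g$, $y(0)=0$, is $e_\lambda*g$. Moreover
\begin{equation}\label{rho}
e_\lambda(t)=\int_0^\infty e^{-rt}\rho_\lambda(r)\,dr,\qquad
\rho_\lambda(r)=\frac{\sin\pi\alpha}{\pi}\,\frac{r^\alpha}{r^{2\alpha}+2\lambda r^\alpha\cos\pi\alpha+\lambda^2}.
\end{equation}

\begin{lemma}\label{lem:ker}
(i) For $i\ge0$, with constants depending only on $\alpha$ and $i$,
\[
\rho_\lambda(r)\asymp r^\alpha(r^\alpha+\lambda)^{-2},\qquad (-1)^ie_\lambda^{(i)}(t)\asymp t^{\alpha-1-i}(1+\lambda t^\alpha)^{-2}.
\]
(ii) Let $j\ge1$ be an integer and $|q(s)|\le Cs^{j-\alpha}$ on $(0,T)$. Then, as $t\to0^+$,
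\[
\int_t^Te_\lambda(s-t)q(s)\,ds=\sum_{i<j}\frac{(-t)^i}{i!}\int_0^Te^{(i)}_\lambda(s)q(s)\,ds+O(t^j|\log t|).
\]
\end{lemma}
\begin{proof}
The denominator in \eqref{rho} lies between $\cos^2(\pi\alpha/2)(r^\alpha+\lambda)^2$ and $(r^\alpha+\lambda)^2$. This gives the first estimate. It also shows that $\rho_\lambda(r/t)/\rho_\lambda(1/t)$ lies between constant multiples of $\min(r,1/r)^\alpha$ and $\max(r,1/r)^\alpha$. The second estimate follows from $(-1)^ie^{(i)}_\lambda(t)=t^{-i-1}\int_0^\infty r^ie^{-r}\rho_\lambda(r/t)\,dr$.

In (ii), the integral over $(t,2t)$ is $O(t^j)$. For $s>2t$ we expand $e_\lambda(s-t)$ in $t$. The remainder is $O(t^js^{\alpha-1-j})$ and contributes $O(t^j|\log t|)$. Finally, $t^i\int_0^{2t}|e^{(i)}_\lambda q|=O(t^j)$ for $i<j$.
\end{proof}

Let $E(t)$ act as multiplication by $e_\lambda(t)$ on the eigenspace of $-\Delta$ with eigenvalue $\lambda$, and set $\cE y(t)=\int_0^tE(t-s)y(s)ds$, $\cE^*y(t)=\int_t^TE(s-t)y(s)ds$. Then \eqref{int} is equivalent to
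\begin{equation}\label{mild}
m-m_0=\cE(\Delta m_0+\diver W),\qquad u-u_T=\cE^*(\Delta u_T+F).
\end{equation}
By Lemma \ref{lem:ker}, we have the following bounds for operators on $L^2$:
\begin{equation}\label{smooth}
\|E(t)\|\le C_\alpha t^{\alpha-1},\qquad \|E(t)\diver\|=\|DE(t)\|\le C_\alpha t^{\alpha/2-1}.
\end{equation}
The operators $\Gamma(\alpha)t^{1-\alpha}E(t)$ are uniformly bounded on each $H^s$ and tend strongly to the identity as $t\to0$. Hence, with $a,b$ as in \eqref{ab},
\begin{equation}\label{exp}
m(t)=m_0+\frac{t^\alpha(a+o(1))}{\Gamma(1+\alpha)}\ \text{ in }H^{-1},\qquad
u(T-t)=u_T+\frac{t^\alpha(b+o(1))}{\Gamma(1+\alpha)}\ \text{ in }L^2 .
\end{equation}
For a stationary solution $a=0$, $b$ is a constant, and $u=u_T+b(T-t)^\alpha/\Gamma(1+\alpha)$.

\section{Monotone couplings}\label{sec:mon}
In this section we compare a solution with its translates in time. We denote by $\Var(m,Du)$ the total variation of $t\mapsto(m(t),Du(t))\in L^2$ on $[0,T]$.

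\subsection{A lower bound for the singularities}
\begin{theorem}\label{thm:var}
Assume (L) and (M). There is $C=C(\alpha,T,L,B)$ such that every solution satisfies
\[
\Var(m,Du)\le C\big(\|a\|_{H^{-1}}+\|b^\circ\|\big).
\]
\end{theorem}
\begin{proof}
Fix $h\in(0,T)$. We work on $(0,T')$, $T'=T-h$, and the operator $\cE^*$ now refers to this interval. We write $\|\cdot\|_q$ for the norm of $L^q(0,T';L^2)$ and $\langle\cdot,\cdot\rangle$ for the scalar product when $q=2$. Set
\[
\mu(t)=m(t+h)-m(t),\quad \xi(t)=Du(t+h)-Du(t),\quad \varphi(t)=f[m(t+h)]-f[m(t)].
\]
If $\mu(t)\ne0$, write $\varphi=\beta\mu+\varphi^\perp$ with $\varphi^\perp\perp\mu$, so that $\beta\ge0$ by (M), and define
\[
Q(t)y=\beta y+\|\mu\|^{-2}\big((y,\mu)\varphi^\perp-(y,\varphi^\perp)\mu\big).
\]
Otherwise let $Q(t)=0$. Then $Q\mu=\varphi$, $(Qy,y)\ge0$ and $\|Q\|\le2L$. By \eqref{lin} and \eqref{mild}, $z=(\mu,\xi)$ solves the linear equation $z=\cK z+r$, where
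\begin{gather*}
\cK(y_1,y_2)=\big(\cE\diver(y_1V+Ay_2),\ D\cE^*(Qy_1-V\cdot y_2)\big),\\
r_1(t)=\int_0^hE(t+h-s)(\Delta m_0+\diver W(s))\,ds,\quad
r_2(t)=-\int_{T'}^TDE(s-t)(\Delta u_T+F(s))\,ds .
\end{gather*}
By \eqref{smooth} and the continuity of $W$ and $F$, as $h\to0$,
\begin{equation}\label{r}
\|r_1\|_1\le Ch\big(\|a\|_{H^{-1}}+o(1)\big),\qquad \|r_2\|_1\le Ch\big(\|b^\circ\|+o(1)\big).
\end{equation}

We claim that, with $C$ independent of $h$,
\begin{equation}\label{l2}
\|y\|_2\le C\|y-\cK y\|_2\qquad\text{for all }y\in L^2(0,T';L^2).
\end{equation}
Let $g=y-\cK y$, $X=y_1V+Ay_2$ and $Y=Qy_1-V\cdot y_2$. The adjoint of $\cE\diver$ is $-D\cE^*$, so $\langle y_1-g_1,Y\rangle+\langle y_2-g_2,X\rangle=0$. The terms $\langle y_1V,y_2\rangle$ cancel, and we get
\[
\langle Qy_1,y_1\rangle+\langle Ay_2,y_2\rangle=\langle g_1,Y\rangle+\langle g_2,X\rangle\le C\|g\|_2\|y\|_2 .
\]
Hence $\|Ay_2\|_2^2\le C\|g\|_2\|y\|_2$. Each component of $y=\cK y+g$ is a Volterra equation with an integrable kernel, the first forward and the second backward. Multiplying by an exponential weight in time, we obtain for $q=1,2$
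\begin{equation}\label{volt}
\|y_1\|_q\le C\big(\|Ay_2\|_q+\|g_1\|_q\big),\qquad \|y_2\|_q\le C\big(\|y_1\|_q+\|g_2\|_q\big).
\end{equation}
Therefore $\|y\|_2^2\le C(\|g\|_2\|y\|_2+\|g\|_2^2)$, which proves \eqref{l2}.

The source $r$ is of order $h$ only in $L^1$, so we transfer \eqref{l2} to that space. By \eqref{smooth}, $\cK$ is dominated by the convolution with $C|t|^{\alpha/2-1}$. By Young's inequality, $\cK$ is bounded on $L^1$, and $\cK^J$ is bounded from $L^1$ to $L^2$ for a fixed integer $J>1/\alpha$. The function $y=\cK^Jz$ satisfies $y-\cK y=\cK^Jr$, and $z=y+\sum_{j<J}\cK^jr$. Thus $\|z\|_1\le C\|r\|_1$.

The number $h^{-1}\|z\|_1$ is the variation on $[0,T']$ of the average $h^{-1}\int_t^{t+h}(m,Du)\,ds$. We let $h\to0$ and conclude by \eqref{r}, the continuity of $(m,Du)$ and the lower semicontinuity of the variation.
\end{proof}

\begin{corollary}\label{cor}
Assume (L) and (M), and let $(u,m)$ be a nonstationary solution. Then $(u,m)\notin C^\gamma([0,T];H^{-s}\times H^{-s})$ for all $\gamma>\alpha$ and $s\ge0$. Moreover, if $u_\Dt,m_\Dt:[0,T]\to L^2$ are affine on $[0,\Dt]$ and on $[T-\Dt,T]$, then
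\[
\liminf_{\Dt\to0}\ \Dt^{-\alpha}\sup_{[0,T]}\big(\|u-u_\Dt\|+\|m-m_\Dt\|\big)\ge c\Var(m,Du)>0,
\]
with $c=c(\alpha,T,L,B)$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:var} we have $(a,b)\neq0$, and the first statement follows from \eqref{exp}. The combination $y(\Dt/2)-\frac12y(0)-\frac12y(\Dt)$ vanishes for $y=m_\Dt$. For $y=m$ it equals $(2^{-\alpha}-\frac12)\Dt^\alpha(a+o(1))/\Gamma(1+\alpha)$ in $H^{-1}$. The same argument applies to $u$ near $T$. Hence the lower limit is at least $c(\|a\|_{H^{-1}}+\|b\|)$, and we apply Theorem \ref{thm:var}.
\end{proof}

\subsection{Solutions of class $C^2$}
The coupling in \cite{cdt} is not required to be Lipschitz in $m$. The next result does not use (L).
\begin{theorem}\label{thm:c2}
Assume (M). If a solution satisfies $u,m\in C^2(\T^d\times[0,T])$, then $u(t)=u_T$ and $m(t)=m_0$ for all $t$.
\end{theorem}
\begin{proof}
By \eqref{exp}, $a=b=0$. We keep the notation of the proof of Theorem \ref{thm:var}, and set $v(t)=u(t+h)-u(t)$ and $\kappa(t)=t^{-\alpha}/\Gamma(1-\alpha)$. The increment of $\df m$ between $t$ and $t+h$ equals
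\[
\df\mu+\kappa(t)\mu(0)-\epsilon_1(t),\qquad \epsilon_1(t)=\int_0^h\big(\kappa(t)-\kappa(t+h-s)\big)\partial_sm(s)\,ds .
\]
Since $\int_0^\infty(\kappa(t)-\kappa(t+h))dt=Ch^{1-\alpha}$, we have $\|\epsilon_1\|_1=O(h^{2-\alpha})$. Likewise, the increment of $\db u$ equals $\partial^\alpha_{[t,T')}v+\kappa(T'-t)v(T')-\epsilon_2$, with $\|\epsilon_2\|_1=O(h^{2-\alpha})$. Fractional integration by parts gives
\[
\big\langle\df\mu+\kappa(t)\mu(0),v\big\rangle=\big\langle\mu,\partial^\alpha_{[t,T')}v+\kappa(T'-t)v(T')\big\rangle .
\]
We test the increment of the Fokker-Planck equation with $v$, that of the Hamilton-Jacobi-Bellman equation with $\mu$, and subtract. Since $\mu,v=O(h)$ uniformly, \eqref{lin} yields
\[
\langle A\xi,\xi\rangle+\langle\varphi,\mu\rangle=\langle\epsilon_1,v\rangle-\langle\epsilon_2,\mu\rangle=O(h^{3-\alpha}).
\]
By (M) and $\alpha<1$, we get $\|A\xi\|_2=o(h)$. The first inequalities in \eqref{r} and \eqref{volt} do not involve $L$, and they give $\|\mu\|_1=o(h)$. Hence $m\equiv m_0$. Now $(u,m)$ solves \eqref{mfg} with the constant coupling $f[m_0]$, so it is stationary by Theorem \ref{thm:var}. As $b=0$, we have $u\equiv u_T$.
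\end{proof}

\begin{remark}
The Hamiltonians $|p|^\beta+c(x)$, $\beta\ge2$, of \cite[Section 4]{cdt} satisfy (H1). The assumptions made there on the discrete coupling give (M) as the mesh size tends to zero. So Theorem \ref{thm:c2} applies to every solution covered by the convergence theorem of that section.
\end{remark}

\section{General couplings}\label{sec:gen}
In this section $C$ depends only on $\alpha$. For an integer $n\ge2$ we set
\[
[y]_n^2=\int_0^Tt^{-2n-2+\alpha/2}|y(t)|^2dt ,
\]
with $\|y(t)\|$ in place of $|y(t)|$ if $y$ takes values in $L^2$. We start with a Carleman estimate for the backward equation. It requires no condition at $t=T$.

\begin{proposition}\label{prop:carl}
Let $\lambda>0$, $n\ge2$, and let $y,F\in C[0,T]$ satisfy $y=y(T)+I^\alpha_{[t,T)}(F-\lambda y)$. If $v=y-y(0)$ and $g=F-F(0)$ are $O(t^{n+2})$, then
\[
\sqrt\lambda\,[v]_n\le C(T/n)^{\alpha/2}[g]_n .
\]
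\end{proposition}
\begin{proof}
Put $\nu=n+\frac12$ and $\theta=\alpha/4$. Let $q=F-\lambda y$ on $[0,T]$, and set $q=0$, $y=y(T)$ for $t>T$. With $w=q-q(0)$, we have
\begin{equation}\label{ext}
w+\lambda v=g\quad\text{on }(0,\infty),
\end{equation}
if $g$ is extended by the constant $g_\infty=\lambda y(T)-F(0)$. The functions $v,w,g$ are bounded and $O(t^{n+2})$. Their Mellin transforms, such as $\hat v(z)=\int_0^\infty t^{-z-1}v\,dt$, are holomorphic for $0<\re z<n+2$ and bounded on closed substrips. They satisfy Plancherel's identity
\[
\|v\|_{(s)}^2:=\int_0^\infty t^{-2s-1}|v|^2dt=\frac1{2\pi}\int_\R|\hat v(s+\ii\tau)|^2d\tau .
\]

\emph{Step 1: the symbol.} For $\re z<0$, Fubini's theorem and the Beta integral give
\[
\Gamma(\alpha-z)\int_0^Tt^{-z-1}(y-y(T))\,dt=\Gamma(-z)\int_0^Tt^{\alpha-z-1}q\,dt .
\]
The first integral equals $\int_0^Tt^{-z-1}v\,dt+v(T)T^{-z}/z$. This is meromorphic for $\re z<n+2$ and coincides with $\hat v(z)$ when $\re z>0$. In the same way the second integral continues to $\hat w(z-\alpha)$. Hence
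\begin{equation}\label{mellin}
\Gamma(\alpha-z)\hat v(z)=\Gamma(-z)\hat w(z-\alpha),\qquad \alpha<\re z<n+2 .
\end{equation}
For $z=\nu+\ii\tau$, the reflection formula gives
\[
\sigma(z):=\frac{\Gamma(\theta-z)}{\Gamma(-\theta-z)}
=\exp\Big(\int_{-\theta}^\theta\frac{\Gamma'}{\Gamma}(1+z+s)\,ds\Big)\,\frac{\cos\pi(\theta+\ii\tau)}{\cos\pi(\theta-\ii\tau)} .
\]
Let $\tau\ge0$. The last factor has modulus one, and its argument $-2\arctan(\tan\pi\theta\tanh\pi\tau)$ lies in $[-2\pi\theta,0]$. For $x\ge n+1$, the real part of $(\Gamma'/\Gamma)(x+\ii\tau)$ is at least $(\Gamma'/\Gamma)(x)\ge\log n$, and its imaginary part $\sum_{j\ge0}\tau/((x+j)^2+\tau^2)$ lies in $[0,\pi/2]$. So $|\sigma|\ge n^{2\theta}$ and $|\arg\sigma|\le2\pi\theta$. The case $\tau<0$ follows by conjugation. Thus
\begin{equation}\label{acc}
\re\sigma(\nu+\ii\tau)\ge\sigma_n:=n^{\alpha/2}\cos(\pi\alpha/2).
\end{equation}

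\emph{Step 2: an energy identity.} We test \eqref{ext} with a derivative of order $\alpha/2$ of $v$, defined through
\[
Y(z)=\frac{\Gamma(-z)}{\Gamma(2\theta-z)}\,\hat w(z-2\theta),\qquad|\re z-\nu|\le\theta .
\]
This strip contains no integer. So $Y$ is holomorphic there, is square integrable on vertical lines, and tends to zero uniformly as $|z|\to\infty$, by Stirling's formula. For $z=\nu+\ii\tau$, the definition of $Y$ and \eqref{mellin} give
\[
\hat w(z-\theta)=\sigma(z)Y(z+\theta),\qquad Y(z-\theta)=\sigma(z)\hat v(z+\theta).
\]
Cauchy's theorem, applied to $\zeta\mapsto\hat v(\nu+\zeta)\overline{Y(\nu-\bar\zeta)}$ on $|\re\zeta|\le\theta$, shows that
\[
\int_\R\hat v(z-\theta)\overline{Y(z+\theta)}\,d\tau=\int_\R\hat v(z+\theta)\overline{Y(z-\theta)}\,d\tau .
\]
Therefore \eqref{ext} implies
\[
\int_\R\hat g(z-\theta)\overline{Y(z+\theta)}\,d\tau=\int_\R\Big(\sigma|Y(z+\theta)|^2+\lambda\bar\sigma|\hat v(z+\theta)|^2\Big)d\tau .
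\]
We take real parts and use \eqref{acc} and Young's inequality, obtaining
\begin{equation}\label{half}
2\sigma_n\sqrt\lambda\,\|v\|_{(\nu+\theta)}\le\|g\|_{(\nu-\theta)} .
\end{equation}

\emph{Step 3: the contribution of $t>T$.} We have $y(t)-y(T)=\int_t^Te_\lambda(s-t)(g(s)-g_\infty)ds$. The coefficient of $t$ in the expansion at $t=0$ vanishes. By Lemma \ref{lem:ker}(ii), this means that $g_\infty e_\lambda(T)=\int_0^Te_\lambda'g\,ds$. By Lemma \ref{lem:ker}(i), $|e'_\lambda(s)|\le Cs^{-1}(T/s)^{1+\alpha}e_\lambda(T)$ for $s\le T$. Since $\nu-\theta\ge1+\alpha+\frac14$, the Cauchy-Schwarz inequality gives
\[
|g_\infty|\le C\int_0^T(T/s)^{1+\alpha}|g(s)|\,\frac{ds}s\le CT^{\nu-\theta}[g]_n .
\]
Hence $\|g\|_{(\nu-\theta)}\le C[g]_n$. As $[v]_n\le T^{\alpha/2}\|v\|_{(\nu+\theta)}$, the result follows from \eqref{half}.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (H2) and (L). There is $C_\alpha$, depending only on $\alpha$, with the following property. If a solution satisfies $m\in C^k([0,\tau];H^1)$ for some $\tau\in(0,T]$ and some integer
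\[
k\ge5+C_\alpha T(B^2+BL)^{1/\alpha},
\]
then it is stationary.
\end{theorem}
\begin{proof}
Set $\mu=m-m_0$ and $v=u-u(0)$. By \eqref{exp}, $a=0$. So $m_0\in H^1$ is a nonnegative weak solution of a uniformly elliptic equation in divergence form with bounded coefficients. Harnack's inequality \cite[Theorem 8.20]{gt} bounds its supremum by a multiple of its infimum, so $\inf m_0>0$.

\emph{Step 1: smoothness forces vanishing.} Let $1\le j\le k$ and suppose that $\mu=O(t^j)$ in $H^1$, as is the case for $j=1$. We show that $\|Dv\|=O(t^{j-\alpha})$ and that $m_j:=\partial_t^jm(0)$ vanishes. Since $a=0$, on $[0,\tau]$ we have
\[
\diver(A_tDv)=\df\mu-\Delta\mu-\diver(\mu H_p(x,Du))=t^{j-\alpha}\Big(\frac{m_j}{\Gamma(j+1-\alpha)}+o(1)\Big)\quad\text{in }H^{-1},
\]
where $A_t=m_0\int_0^1H_{pp}(x,Du(0)+sDv(t))\,ds$. These matrices are uniformly bounded and elliptic, and $A_t\to A_0$ in measure as $t\to0$. The function $m_j$ has mean zero. Let $\varphi\in H^1$ be the solution with mean zero of $\diver(A_0D\varphi)=m_j/\Gamma(j+1-\alpha)$. Since $(A_t-A_0)D\varphi\to0$ in $L^2$, the energy estimate gives $t^{\alpha-j}Dv\to D\varphi$ in $L^2$. Hence $\|Dv\|=O(t^{j-\alpha})$ and
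\begin{equation}\label{frac}
(v(t),\varphi)=t^{j-\alpha}\big(\|\varphi\|^2+o(1)\big).
\end{equation}
On the other hand, $(v(t),\varphi)=(v(T),\varphi)+I^\alpha_{[t,T)}q$ with $q=(F,\varphi)-(Du,D\varphi)$. By \eqref{lin} and (L), $q-q(0)=O(t^{j-\alpha})$. The fractional integral of the constant $q(0)$ is smooth near $t=0$. So Lemma \ref{lem:ker}(ii), with $\lambda=0$, shows that $(v(t),\varphi)$ is a polynomial of degree less than $j$ plus $O(t^j|\log t|)$. As $j-1<j-\alpha<j$, this agrees with \eqref{frac} only if $\varphi=0$. Thus $m_j=0$.

By induction, $\mu$, $Dv$ and $F-F(0)$ are $O(t^{k-\alpha})$ in $L^2$.

\emph{Step 2: unique continuation.} Let $n=k-3\ge2$ and $\eta=(T/n)^{\alpha/2}$. By Step 1, $[\mu]_n$ and $[Dv]_n$ are finite. We apply Proposition \ref{prop:carl} to each nonconstant Fourier mode of $u$ and sum the squares. By \eqref{lin},
\begin{equation}\label{back}
[Dv]_n\le C\eta[F-F(0)]_n\le C\eta\big(L[\mu]_n+B[Dv]_n\big).
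\end{equation}
Next, $\mu=\cE\diver(W-W(0))$, so $\|\mu\|\le CB\,I^{\alpha/2}_{(0,t]}(\|\mu\|+\|Dv\|)$ by \eqref{smooth}. For $0<r<1$ we have $[y(r\,\cdot)]_n\le r^n[y]_n$. Minkowski's inequality then gives
\[
\big[I^{\alpha/2}_{(0,t]}y\big]_n\le\frac{T^{\alpha/2}[y]_n}{\Gamma(\alpha/2)}\int_0^1(1-r)^{\alpha/2-1}r^ndr\le\eta[y]_n .
\]
Therefore
\begin{equation}\label{forw}
[\mu]_n\le CB\eta\big([\mu]_n+[Dv]_n\big).
\end{equation}
Take the same $C$ in \eqref{back} and \eqref{forw}. For a suitable $C_\alpha$, the assumption on $k$ implies $4C^2\eta^2(B^2+BL)<1$. Then $CB\eta\le\frac12$, and we obtain
\[
[Dv]_n\le2C\eta L[\mu]_n\le4C^2\eta^2BL[Dv]_n .
\]
It follows that $Dv=0$ on $[0,T]$, and then $\mu=0$ by \eqref{forw}.
\end{proof}

\section{Examples of optimal smoothness}\label{sec:ex}
We now show that the dependence on $T$ and $L$ in Theorem \ref{thm:upper} cannot be improved. The plan is to build a small trajectory of \eqref{mfg} first, and to define the coupling along it afterwards. In this section $C$ depends only on $\alpha$.

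\subsection{The linearized problem}
We work on the time interval $[0,1]$. For $\lambda\ge1$, $\omega=\lambda e_\lambda$ is a decreasing probability density on $(0,\infty)$. For $g\in C_c^\infty((0,1);\C)$, define
\[
\psi(t)=\int_0^\infty\omega(s)g(t+s)\,ds\quad(t\in\R),\qquad \phi(t)=\int_0^t\omega(s)\psi(t-s)\,ds\quad(0\le t\le1).
\]
Then $\psi$ is smooth and vanishes near $t=1$, and
\begin{equation}\label{modes}
\partial^\alpha_{[t,1)}\psi+\lambda\psi=\lambda g,\qquad \df\phi+\lambda\phi=\lambda\psi .
\end{equation}
We compare $\phi$ with the convolution $Sg(t)=\int_0^\infty\omega(s)\psi(t-s)ds=\int_\R\Omega(|s|)g(t+s)ds$. Here $\Omega(|s|)$ is a probability density on $\R$, and
\begin{equation}\label{Om}
\Omega(s)=\int_0^\infty\omega(s+s')\omega(s')\,ds'=\int_0^\infty e^{-rs}\varpi(r)\,dr,\qquad\varpi(r)=\frac{\lambda^2\rho_\lambda(r)}{\lambda+r^\alpha}.
\end{equation}
By Lemma \ref{lem:ker}, $\varpi\le\lambda\rho_\lambda\le C$. Let $\cL g$ be the Laplace transform of $g$. To the left of the support of $g$ we have $\psi(t)=\int_0^\infty e^{rt}\cL g(r)\lambda\rho_\lambda(r)dr$. Hence, for $\ell>0$,
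\begin{equation}\label{tay}
|\cL g(r)|\le\varepsilon e^{-\ell r}\ \ (r>0)\quad\Longrightarrow\quad|\psi^{(i)}(t)|\le C\varepsilon\,i!\,\ell^{-i-1}\ \ (t\le0,\ i\ge0).
\end{equation}

\begin{lemma}\label{lem:mom}
Let $\lambda\ge1$, $l\ge1$, and let $P$ be a polynomial of degree at most $l$ whose coefficients have modulus at most $1$. There is $g\in C_c^\infty(\frac13,\frac23)$, real if $P$ is real, such that $\psi=P+O(t^{l+1})$ at $t=0$ and $\|g\|_{C^1}\le\lambda^CC^l$.
\end{lemma}
The proof is in the Appendix. In the next statement, $\psi_j$ and $\phi_j$ correspond to $g_j$ and $\lambda=j^2N^\alpha$, and $g,\psi,\phi$ denote the resulting curves in $\C^4$.

\begin{proposition}\label{prop:curve}
There are $c_0,C_0,N_0>0$, depending only on $\alpha$, with the following property. For $N\ge N_0$ and $k=\lfloor c_0N\rfloor$, there exist $g_1,\dots,g_4\in C_c^\infty((0,1);\C)$ and $\gamma=\gamma(N)>0$ such that $\psi=O(t^k)$ and, for all $s,t\in[0,1]$,
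\begin{equation}\label{curve}
|g(t)-g(s)|\le C_0|\phi(t)-\phi(s)|,\qquad|\phi(t)-\phi(s)|\ge\gamma|t^{k+1}-s^{k+1}| .
\end{equation}
\end{proposition}
\begin{proof}
The component $\phi_1$ will dominate near $t=0$, $\phi_2$ near $t=1$, and $\phi_3,\phi_4$ in between. Let $K=\lfloor\sqrt{c_0}N\rfloor$. The constants $C$, $\ell$, $\delta$ below do not depend on $c_0$. We choose $c_0$ so small, and then $N$ so large, that $k\ge2$, $N\le2^k$ and
\begin{equation}\label{order}
C^k\le(3/2)^K,\qquad C^K\le e^{\delta\ell N/4}
\end{equation}
for each of the finitely many constants $C$ which occur. Powers of $N$ are absorbed in $C^k$.

\emph{Step 1: the left end.} Let $g_1$ be given by Lemma \ref{lem:mom} with $P=t^k$ and $l=2k$, so that $\|g_1\|_{C^1}\le C^k$. By \eqref{tay}, the $i$-th Taylor coefficient of $\psi_1$ is bounded by $C_1^k3^i$, for some $C_1=C_1(\alpha)\ge1$. We fix $\ell=1/(144C_1)$. For $0\le t\le4\ell$,
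\[
|\psi_1'(t)-kt^{k-1}|\le C_1^k\sum_{i>2k}6^it^{i-1}=t^{k-1}(36C_1t)^k\sum_{i\ge1}(6t)^i\le t^{k-1}.
\]
Since $\phi_1'=\int_0^t\omega(s)\psi_1'(t-s)ds$ and $\omega\ge\omega(1)\ge1/(C\lambda)$ on $(0,1]$, we obtain
\begin{equation}\label{left}
\phi_1'(t)\ge C^{-k}t^k\qquad\text{on }[0,4\ell].
\end{equation}

\emph{Step 2: a correction.} Suppose that $g^0\in C_c^\infty(0,1)$ satisfies $|\cL g^0(r)|\le\varepsilon e^{-\ell r}$. By \eqref{tay} and Lemma \ref{lem:mom}, we can add to $g^0$ a function supported in $(\frac13,\frac23)$, of $C^1$ norm at most $C^k\varepsilon$, so that the sum $g_j$ has $\psi_j=O(t^k)$. Then $\|\psi_j\|_{C^1(-\infty,0]}\le C^k\varepsilon$. Moreover $Sg_j-\phi_j=\int_t^\infty\omega(s)\psi_j(t-s)ds$ and $\psi_j(0)=0$. Hence
\begin{equation}\label{corr}
\|g_j-g^0\|_{C^1}+\|\phi_j-Sg^0\|_{C^1[0,1]}\le C^k\varepsilon .
\end{equation}

\emph{Step 3: the right end.} Let $\vartheta$ be a smooth probability density supported in $[1-6\ell,1-5\ell]$, with $\|\vartheta^{(K)}\|_{C^1}\le C^KK!$. It is obtained by convolving a mollifier with $K+2$ uniform densities of width $\ell/(2K+4)$. The function $g^0=(-1)^K\vartheta^{(K)}/K!$ satisfies
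\[
|\cL g^0(r)|\le r^Ke^{-3r/4}/K!\le2^Ke^{-\ell r}.
\]
Let $g_2$ be its correction. It is real, $\|g_2\|_{C^1}\le C^K$, and the error in \eqref{corr} is at most $3^K$. Put
\[
\Omega_K(s)=\frac{(-1)^K}{K!}\Omega^{(K)}(s)=\int_0^\infty\frac{r^K}{K!}e^{-rs}\varpi(r)\,dr .
\]
For $s\ge\frac12$ we have $\Omega_K(s)\le C2^K$. For $s\le\frac18$, restricting the integral to $[8K,8K+1]$ shows that $\Omega_K(s)$ and $-\Omega_K'(s)$ are at least $8^KN^{-C}$. Integrating by parts, we find $Sg^0(t)=\int\Omega_K(t-s)\vartheta(s)ds$ for $t\ge1-4\ell$, and $|Sg^0(t)|=\int\Omega_K(s-t)\vartheta(s)ds$ for $t\le4\ell$. So \eqref{corr} gives
\begin{equation}\label{right}
-\phi_2'(t)\ge1,\qquad\phi_2(t)-\phi_2(s)\ge1\qquad\text{for }t\in[1-4\ell,1],\ s\in[0,4\ell].
\end{equation}

\emph{Step 4: two wave packets.} For $\delta\in(0,\frac12)$, let
\[
w(t)=e^{-\delta N(t-1/2)^2},\qquad G_3(t)=e^{\ii Nt}w(t),\qquad G_4(t)=e^tG_3(t).
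\]
We have $w(i\ell)\le e^{-\delta\ell N/2}w((i+1)\ell)$ for $i=2,3,4$. By \eqref{order},
\begin{equation}\label{gap}
C^Kw(i\ell)=o\big(w((i+1)\ell)\big)\qquad\text{as }N\to\infty .
\end{equation}
Let $j\in\{3,4\}$. By scaling, $\Omega(s)=N\Omega^*(Ns)$, where $\Omega^*$ corresponds to $\lambda=j^2$. Therefore $SG_j(t)=\Theta_j(z_j(t))G_j(t)$, with
\[
z_j(t)=\ii-\delta(2t-1)+\frac{j-3}N,\qquad\Theta_j(z)=\sum_\pm\int_0^\infty\Omega^*(s)e^{\pm zs-\delta s^2/N}ds .
\]
By \eqref{Om}, $\Omega^*$ is holomorphic for $\re s>0$ and $|\Omega^*(s)|\le\Omega^*(\re s)$. We rotate the two paths of integration to $\arg s=\pm\pi/6$, and find $|\Theta_j(z)|\le2$ for $|z-\ii|<\frac12$. As $N\to\infty$, $\Theta_j(\ii)$ tends to $j^4/|j^2+\ii^\alpha|^2\ge\frac45$. By Cauchy's estimates we can fix $\delta$ so that, for large $N$,
\begin{equation}\label{amp}
\tfrac12\le|\Theta_j(z_j(t))|\le2,\qquad\Big|\frac d{dt}\Theta_j(z_j(t))\Big|\le\tfrac1{16}\qquad\text{on }[0,1].
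\end{equation}

Fix $\chi\in C_c^\infty(\ell,1-\ell)$ with $0\le\chi\le1$ and $\chi=1$ on $[2\ell,1-2\ell]$. In the integral defining $\cL(\chi G_j)$, we replace this segment by the other three sides of the rectangle of height $1$ above it. Since $|G_3(x+\ii y)|=w(x)e^{-Ny+\delta Ny^2}$, we get $|\cL(\chi G_j)(r)|\le Cw(2\ell)e^{-\ell r}$. Let $g_j$ be the correction of $\chi G_j$. As $\|(1-\chi)G_j\|_{C^1(\R)}\le CNw(2\ell)$, \eqref{corr} gives
\begin{equation}\label{pack}
\|g_j-\chi G_j\|_{C^1}+\|\phi_j-\Theta_j(z_j)G_j\|_{C^1[0,1]}\le C^kw(2\ell).
\end{equation}

We claim that, for $t\in[4\ell,1-4\ell]$ and $s\in[0,1]$,
\begin{equation}\label{mid}
w(t)|t-s|+\sum_{j=3,4}|g_j(t)-g_j(s)|\le C\sum_{j=3,4}|\phi_j(t)-\phi_j(s)| .
\end{equation}
Let $I=[3\ell,1-3\ell]$. By \eqref{gap} and \eqref{pack}, $g_j/G_j-1$ and $\phi_j/G_j-\Theta_j(z_j)$ tend to zero in $C^1(I)$. By \eqref{amp}, $|\phi_j|\asymp w$ on $I$, and $g_j/\phi_j$ is bounded in $C^1(I)$. Also, $\varrho=\phi_4/\phi_3$ satisfies $|\varrho|\asymp1$ and $(\log|\varrho|)'\ge\frac12$ on $I$. If $s\in I$, the claim follows from the identities
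\begin{gather*}
\phi_3(t)\big(\varrho(t)-\varrho(s)\big)=\phi_4(t)-\phi_4(s)-\varrho(s)\big(\phi_3(t)-\phi_3(s)\big),\\
g_j(t)-g_j(s)=\frac{g_j}{\phi_j}(s)\big(\phi_j(t)-\phi_j(s)\big)+\phi_j(t)\Big(\frac{g_j}{\phi_j}(t)-\frac{g_j}{\phi_j}(s)\Big).
\end{gather*}
If $s\notin I$, then $|g_j(s)|+|\phi_j(s)|\le Cw(3\ell)=o(w(t))$, and both sides of \eqref{mid} are comparable to $w(t)$.

\emph{Step 5: conclusion.} We multiply $g_1$ and $g_2$ by positive constants so that their $C^1$ norms equal $w(5\ell)$. The right hand sides of \eqref{left} and \eqref{right} are then multiplied by at least $C^{-K}w(5\ell)$. Both functions are supported in $[5\ell,1-5\ell]$. Given two points $s,t$, we may assume $w(t)\ge w(s)$.

Suppose that $t\in[4\ell,1-4\ell]$. For $j=1,2$ we have $|g_j(t)-g_j(s)|\le w(t)|t-s|$, because either $w(t)\ge w(5\ell)$ or both values vanish. So \eqref{curve} follows from \eqref{mid}.

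Otherwise both points lie in $[0,4\ell]\cup[1-4\ell,1]$. On this set $g=(0,0,\chi G_3,\chi G_4)$, so $|g|+|g'|\le CNw(4\ell)$, and $g=0$ on $[0,\ell]$. By \eqref{gap}, \eqref{left} and \eqref{right}, we have $\phi_1'\ge|g'|$ on the first interval and $-\phi_2'\ge|g'|$ on the second one. If the points lie in different intervals, then $|\phi_2(t)-\phi_2(s)|\ge|g(t)|+|g(s)|$. This proves the first inequality in \eqref{curve}. The second one follows from \eqref{left} and \eqref{right}.
\end{proof}

\subsection{The nonlinear system}
\begin{theorem}\label{thm:ex}
Let $H=|p|^2/2$, $m_0=1$ and $u_T=0$. There are $c,L_0>0$, depending only on $\alpha$, with the following property. If $L\ge L_0$ and $TL^{1/\alpha}\ge L_0$, there is a coupling satisfying (L) for which \eqref{mfg} has a nonstationary solution with
\[
u,m\in C^{k'}(\T^d\times[0,T]),\qquad k'\ge cTL^{1/\alpha},\qquad\tfrac12\le m\le2,\qquad|Du|\le2 .
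\]
The coupling depends on eight real Fourier coefficients of $m$, and takes values in a bounded subset of a finite dimensional space of trigonometric polynomials.
\end{theorem}
\begin{proof}
Let $q$ be the largest integer with $256\pi^2C_0q^2\le L$. Set $\Lambda_j=(2\pi jq)^2$ and $N=T(2\pi q)^{2/\alpha}$, so that $\Lambda_jT^\alpha=j^2N^\alpha$. If $L_0$ is large, then $q\ge1$, $N\ge N_0$, and $k=\lfloor c_0N\rfloor$ satisfies $k':=k-1\ge\max(2,cTL^{1/\alpha})$. Take $g,\psi,\phi$ from Proposition \ref{prop:curve}, evaluated from now on at $t/T$. The map
\[
\iota y=\sqrt2\,\re\sum_{j=1}^4y_je^{2\pi\ii jqx_1}
\]
is a real linear isometry of $\C^4$ into $L^2$. Let $\Pi$ be the orthogonal projection on its range. We set $U=\iota\psi$ and $u=\epsilon U$, where $\epsilon>0$ is small. The constants in the symbols $O(\cdot)$ below do not depend on $\epsilon$.

By \eqref{mild}, $m=1+\epsilon\zeta$ solves the Fokker-Planck equation if
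\[
\zeta=-\iota\phi+\epsilon\,\cE\diver(\zeta DU).
\]
Let $X$ be the space of functions of $(x_1,t)$ in $C^{k-1}([0,T];H^k(\T))$ whose time derivatives of order at most $k-1$ vanish at $t=0$. We have $\iota\phi\in X$. Time derivatives commute with $\cE$ on such functions, so $\zeta\mapsto\cE\diver(\zeta DU)$ is bounded on $X$ by \eqref{smooth}. For small $\epsilon$, the Neumann series gives a solution $\zeta$, bounded in $X$ uniformly in $\epsilon$. Then $m\in C^{k-1}(\T^d\times[0,T])$, $m$ has mass one, and the stated bounds on $m$ and $Du$ hold.

Since $\zeta=O(t^{k-1})$, $\partial_t\zeta=O(t^{k-2})$ and $\psi=O(t^k)$, we have $\|\partial_t(\zeta DU)\|=O(t^{2k-2})=O(t^k)$. The same bound holds for $\partial_t\cE\diver(\zeta DU)$ and for $\partial_t|DU|^2$. By the second inequality in \eqref{curve}, the increments of $\cE\diver(\zeta DU)$ and of $|DU|^2$ between $s$ and $t$ are therefore $O(|\phi(t)-\phi(s)|)$ in $L^2$. By \eqref{modes},
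\[
\Phi(t):=\db u-\Delta u+\tfrac12|Du|^2=\epsilon\,\iota\big((\Lambda_jg_j)_j\big)+\tfrac12\epsilon^2|DU|^2 .
\]
Using the first inequality in \eqref{curve}, we obtain for small $\epsilon$
\[
\|\Pi m(t)-\Pi m(s)\|\ge\tfrac12\epsilon|\phi(t)-\phi(s)|,\qquad\|\Phi(t)-\Phi(s)\|\le2\epsilon C_0\Lambda_4|\phi(t)-\phi(s)| .
\]
So $t\mapsto\Pi m(t)$ is injective, and the map $\Pi m(t)\mapsto\Phi(t)$ is Lipschitz with constant $4C_0\Lambda_4\le L$. Its values lie in a finite dimensional space of trigonometric polynomials. By Kirszbraun's theorem it extends to the range of $\Pi$, with values in the same space and with the same Lipschitz constant. We compose the extension with the projection on a ball containing all the $\Phi(t)$, and call the result $\tilde f$. Then $(u,m)$ solves \eqref{mfg} with $f[m]=\tilde f(\Pi m)$.
\end{proof}

\begin{remark}
Let $H=|p|^2/2$. Let $k_*(T,L)$ be the largest $k$ such that, for some data and some coupling satisfying (L), there is a nonstationary solution in $C^k(\T^d\times[0,T])$ with $m,|Du|\le2$. For such a solution $B=4$ and $m\in C^{k-1}([0,T];H^1)$. Theorems \ref{thm:upper} and \ref{thm:ex} give
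\[
c\,TL^{1/\alpha}\le k_*(T,L)\le C\,TL^{1/\alpha}\qquad\text{for }L\ge L_0,\quad TL^{1/\alpha}\ge L_0 .
\]
The examples have $a=b=0$, so (M) cannot be removed from Theorem \ref{thm:var} or Theorem \ref{thm:c2}.
\end{remark}

\section{Discussion}
Our results do not affect the well posedness of the scheme in \cite{cdt}, and they do not say that the scheme fails to converge. They show that, for monotone Lipschitz couplings, any convergence analysis which covers a single nonstationary solution must allow a singularity $t^\alpha$ or $(T-t)^\alpha$. Both terms in Theorem \ref{thm:var} are needed, as the decoupled case $H=0$, $f=0$ shows.

Three questions remain open. Theorem \ref{thm:upper} needs (H2), which excludes $|p|^\beta$ with $\beta>2$. The couplings of Theorem \ref{thm:ex} are nonlocal, depend on $T$, and are only shown to be Lipschitz in $m$; we do not know whether one local coupling can produce a smoothness which grows with $T$. Finally, we do not know whether monotonicity improves the bound of Theorem \ref{thm:upper} when regularity is assumed only at $t=0$.

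\appendix
\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:mom}]
For $g$ supported in $(\frac13,\frac23)$, the $i$-th Taylor coefficient of $\psi$ at $0$ is $\int y_ig$, where
\[
y_i(s)=\int_0^\infty\frac{r^i}{i!}e^{-rs}\lambda\rho_\lambda(r)\,dr .
\]
These functions are holomorphic for $\re s>0$, and $|y_i(s)|\le C(\re s)^{-i-1}$. Fix $\chi_0\in C_c^\infty(\frac13,\frac23)$ with $\chi_0\ge0$ and $\chi_0=1$ on $J=[\frac25,\frac35]$. We look for $g$ as a linear combination of $\chi_0y_0,\dots,\chi_0y_l$. It suffices to show that the least eigenvalue of the Gram matrix $(\int\chi_0y_iy_j)_{i,j\le l}$ is at least $\lambda^{-C}C^{-l}$.

Let $y=\sum_{i\le l}c_iy_i$, with $c_i\in\R$ and $\sum c_i^2=1$, and let $Z(r)=\sum_{i\le l}c_ir^i/i!$. Then
\[
\sum_{i\le l}c_i\frac{(-1)^i}{i!}y^{(i)}(\tfrac12)=\int_0^\infty Z(r)^2e^{-r/2}\lambda\rho_\lambda(r)\,dr\ge\lambda^{-1}C^{-l}\int_1^2Z(lx)^2dx,
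\]
because $\lambda\rho_\lambda\ge1/(C\lambda l)$ on $[l,2l]$. Since $l^i/i!\ge1$ for $i\le l$, the coefficient vector of $Z(lx)$ has norm at least one. The orthonormal Legendre polynomials of $[1,2]$ of degree at most $l$ have coefficients bounded by $C^l$. Hence the last integral is at least $C^{-l}$. By Cauchy's estimates,
\[
\max_{|s-1/2|\le1/4}|y(s)|\ge\lambda^{-1}C^{-l}.
\]
On the disc $|s-\frac12|\le\frac38$ we have $|y|\le C^l$. We apply the two constants theorem in this disc slit along $J$. It bounds the maximum above by $C^l(\max_J|y|)^\beta$, with an absolute exponent $\beta\in(0,1)$. So $\max_J|y|\ge\lambda^{-C}C^{-l}$. Since $|y'|\le C^l$ on $J$, we conclude that $\int\chi_0y^2\ge\int_Jy^2\ge\lambda^{-C}C^{-l}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bu} C. Bucur, Local density of Caputo-stationary functions in the space of smooth functions, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017).
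\bibitem{cdm} F. Camilli, R. De Maio, A time-fractional mean field game, arXiv:1709.00363.
\bibitem{cdt} F. Camilli, S. Duisembay, Q. Tang, Approximation of an optimal control problem for the time-fractional Fokker-Planck equation, arXiv:2006.03518.
\bibitem{di} K. Diethelm, Smoothness properties of solutions of Caputo-type fractional differential equations, \emph{Fract. Calc. Appl. Anal.} 10 (2007).
\bibitem{dsv} S. Dipierro, O. Savin, E. Valdinoci, All functions are locally $s$-harmonic up to a small error, \emph{J. Eur. Math. Soc.} 19 (2017).
\bibitem{dfe} H. Donnelly, C. Fefferman, Nodal sets of eigenfunctions on Riemannian manifolds, \emph{Invent. Math.} 93 (1988).
\bibitem{fly} G. Floridia, Z. Li, M. Yamamoto, Well-posedness for the backward problems in time for general time-fractional diffusion equation, arXiv:2001.09444.
\bibitem{gt} D. Gilbarg, N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
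\bibitem{gkmr} R. Gorenflo, A. A. Kilbas, F. Mainardi, S. V. Rogosin, \emph{Mittag-Leffler Functions, Related Topics and Applications}, Springer, 2014.
\bibitem{ily} O. Imanuvilov, H. Liu, M. Yamamoto, Unique continuation for a mean field game system, arXiv:2305.00617.
\bibitem{jk} D. Jerison, C. E. Kenig, Unique continuation and absence of positive eigenvalues for Schr\"odinger operators, \emph{Ann. of Math.} 121 (1985).
\bibitem{ka} M. V. Klibanov, Y. Averboukh, Lipschitz stability estimate and uniqueness in the retrospective analysis for the mean field games system via two Carleman estimates, arXiv:2302.10709.
\bibitem{ll} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).
\bibitem{lhy} Z. Li, X. Huang, M. Yamamoto, Carleman estimates for the time-fractional advection-diffusion equations and applications, arXiv:1704.06011.
\bibitem{ln} C.-L. Lin, G. Nakamura, Unique continuation property for multi-terms time fractional diffusion equations, arXiv:1710.02384.
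\bibitem{ps} A. Prosinski, F. Santambrogio, Global-in-time regularity via duality for congestion-penalized Mean Field Games, arXiv:1603.09581.
\bibitem{st} M. Stynes, Too much regularity may force too much uniqueness, \emph{Fract. Calc. Appl. Anal.} 19 (2016), arXiv:1607.01955.
\bibitem{tc} Q. Tang, F. Camilli, Variational time-fractional Mean Field Games, arXiv:1812.05431.
\bibitem{zz} Z. Zhang, Z. Zhou, Stability and numerical analysis of backward problem for subdiffusion with time-dependent coefficients, arXiv:2207.13893.
\end{thebibliography}
\end{document}
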